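# Choosing the Footpoint After the Release: The Price of Universal Exponential-Wrapped Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

The Exponential-Wrapped Gaussian mechanism privatizes data on a Hadamard manifold by adding noise in the tangent space at a footpoint, which must be fixed in advance. We ask whether one private release can reproduce the mechanism at every footpoint by post-processing, and how much extra noise this requires. For tangent means of data in a ball of radius $r$, the optimal noise inflation is a factorization constant of the Riemannian logarithm. On hyperbolic space it has order $\sqrt{1+r}$, uniformly in the dimension. On $m\times m$ positive definite matrices with the affine-invariant metric, it has a sharp transition at $r_c=2\log(1+\sqrt2)$: it is bounded independently of $m$ below $r_c$, and exponential in $m$ above $r_c$. For complex matrices the exponential rate is exactly $\log[\cosh^2(r/2)/(2\sinh(r/2))]$. For real matrices we determine the rate within a factor of two.

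## 1 Introduction

Covariance descriptors, diffusion tensors and hyperbolic embeddings lie on manifolds of non-positive curvature, and they are often computed from sensitive records. Reimherr et al. (2021) brought differential privacy (DP) to such spaces. Utpala et al. (2023) treated symmetric positive definite matrices (SPDM) under the flat log-Euclidean metric. The Exponential-Wrapped Gaussian mechanism of Anonymous (n.d.) applies to every Hadamard manifold. It takes the logarithm at a footpoint $p$, adds Gaussian noise, and exponentiates.

The footpoint has to be chosen before the noise is drawn, and the real-data experiment in that paper spends part of the privacy budget on choosing it. Later methods also depend on a public reference point. The Langevin mechanism of Chang et al. (2026a) uses an anchor, and private optimization methods draw fresh noise at each query point (Han et al., 2022; Chang et al., 2026b). Serving $k$ footpoints by composition multiplies the noise by $\sqrt k$. In Euclidean space there is no such cost, since a change of footpoint is a translation. This suggests a question that, to our knowledge, has not been asked. *Can a curator publish once and leave the footpoint to each analyst, and at what price?*

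Our contributions are as follows.

- We construct releases that serve all footpoints in a ball $B$. Their optimal noise inflation is a geometric constant $\Lambda(B)$, at every sample size, up to a factor that depends only on the privacy budget.
- On hyperbolic space, we prove $\Lambda(B)\asymp\sqrt{1+r}$ with constants independent of the dimension.
- Our main result locates the exact radius $r_c\approx1.7627$ at which the price on positive definite matrices changes from dimension-free to exponential. In the complex case it also gives the exact exponential rate at every larger radius.

The reduction to a factorization problem adapts known ideas: factorization mechanisms (Edmonds et al., 2020), their near-optimality among unbiased mechanisms (Nikolov & Tang, 2024), and Gaussian process noise (Hall et al., 2013). The new work lies in evaluating the constant. Squared geodesic distance is of negative type only on flat manifolds (Feragen et al., 2015), but this does not quantify the cost of curvature. Our hyperbolic construction draws on Faraut & Harzallah (1974) and on the complex-parameter multipliers of De Cannière & Haagerup (1985). Testing a kernel on the SPDM space against spherical harmonics is an idea of Lafforgue (2008) and Lafforgue & de la Salle (2011). Their estimates concern large distances in a fixed group, whereas our transition occurs at a finite radius as the dimension grows. Dagan & Feldman (2020) prove exponential lower bounds for non-interactive local privacy with Euclidean convex losses.

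Section 2 fixes notation. Section 3 introduces universal releases, and Section 4 evaluates their price. All proofs are in Appendix A.

## 2 Background Materials

### 2.1 Riemannian Geometry

Throughout, $\mathcal M$ is a Hadamard manifold and $B$ is the closed ball of radius $r>0$ about a point $o$. The ball is geodesically convex. Each map $\operatorname{Log}_p:\mathcal M\to T_p\mathcal M$ is 1-Lipschitz, and $\operatorname{Log}_px=-\nabla_p\,\frac12d(x,p)^2$.

We write $\mathbb H^d$ for hyperbolic space of curvature $-1$. We write $\mathcal P_m(\mathbb F)$ for the positive definite $m\times m$ matrices over $\mathbb F\in\{\mathbb R,\mathbb C\}$, with metric $\langle U,V\rangle_P=\operatorname{tr}(P^{-1}UP^{-1}V)$. There,
$$\operatorname{Log}_PX=P^{1/2}\log(P^{-1/2}XP^{-1/2})P^{1/2},$$
and $d(X,P)^2$ is the sum of the squared logarithms of the eigenvalues of $P^{-1}X$. By homogeneity we take $o=I$. The Frobenius norm is denoted $\|\cdot\|_2$.

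### 2.2 Differential Privacy

Datasets in $B^n$ are adjacent if they differ in one record.

**Definition 2.1** (Dong et al., 2022). A mechanism is **$\mu$-GDP** if testing between its output laws $P,Q$ on any two adjacent datasets is at least as hard, at every level, as testing $N(0,1)$ against $N(\mu,1)$.

Such laws are mutually absolutely continuous. By Blackwell's comparison theorem (see Dong et al., 2022), every nonnegative convex function $\psi$ satisfies
$$\mathbb E_Q\,\psi(dP/dQ)\le\mathbb E\,\psi(e^{\mu Z-\mu^2/2}),\qquad Z\sim N(0,1).\tag{1}$$

The **Exponential-Wrapped Gaussian Distribution** with footpoint $p$, tangent center $w\in T_p\mathcal M$ and rate $\sigma$ is the law of $\operatorname{Exp}_p(w+\sigma Z_p)$, where $Z_p$ is standard Gaussian in $T_p\mathcal M$. We denote it by $\mathrm{EWG}(p,w,\sigma)$.

### 2.3 The Factorization Norm

For a kernel $k(a,b)$, let $\gamma_2(k)$ be the infimum of $\sup_a\|f(a)\|\sup_b\|g(b)\|$ over Hilbert space factorizations $k(a,b)=\langle f(a),g(b)\rangle$. We use three standard facts.

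- **(F1)** $\gamma_2$ is a norm and is lower semicontinuous under pointwise limits. Its triangle inequality therefore extends to series and Riemann integrals. Allowing complex factorizations does not change its value on real kernels.
- **(F2)** Project $f$ onto the closed span of $g$, and then project $g$ onto the closed span of the new $f$. In the resulting *reduced* factorization, both families have dense span. If $k$ is continuous on a product of compact metric spaces, the reduced $f$ and $g$ are weakly continuous and the Hilbert space is separable.
- **(F3)** For such $k$ and any probability measures on its two index sets, the integral operator with kernel $k$ has trace norm at most $\gamma_2(k)$. Indeed, a factorization writes it as a product of two Hilbert–Schmidt operators.

## 3 Universal Releases on Hadamard Manifolds

### 3.1 Universal Releases and Universal Logarithms

The **tangent mean** of $\mathcal D=(x_1,\dots,x_n)\in B^n$ at $p$ is
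$$w_p(\mathcal D)=\frac1n\sum_{i=1}^n\operatorname{Log}_px_i.$$
It is the negative gradient of $\frac1{2n}\sum_id(x_i,p)^2$ and vanishes exactly at the Fréchet mean. Its sensitivity is $2r/n$. For a single footpoint, the wrapped mechanism is therefore $\mu$-GDP at the rate
$$\sigma_0=\frac{2r}{n\mu}.$$

**Definition 3.1** (Universal Release). A mechanism $R$ on $B^n$ is **universal at rate $\sigma$** if, for each $p\in B$, some randomized post-processing of $R(\mathcal D)$ has law $\mathrm{EWG}(p,w_p(\mathcal D),\sigma)$ for every $\mathcal D$.

**Definition 3.2** (Universal Logarithm). A **universal logarithm** is a map $F$ from $B$ to a Hilbert space $\mathcal H$, with $F(o)=0$, together with linear contractions $A_p:\mathcal H\to T_p\mathcal M$ such that
$$\operatorname{Log}_px=\operatorname{Log}_po+A_pF(x)\qquad(x,p\in B).$$
Taking infima over universal logarithms, we set
$$\Lambda(B)=\inf\frac{\operatorname{diam}F(B)}{2r},\qquad L(B)=\inf\operatorname{Lip}(F).$$

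Taking $p=o$ shows that $1\le\Lambda(B)\le L(B)$. Both constants equal 1 on flat manifolds, and both are always finite (Lemma A.1). By (F2), we may take $\mathcal H=\ell_2$.

### 3.2 Universal Exponential-Wrapped Gaussian Mechanism

**Algorithm 1** Universal Exponential-Wrapped Gaussian Mechanism

**Input:** dataset $\mathcal D$, universal logarithm $(F,A)$, rate $\sigma$.

1. *Curator.* Publish $Y=\frac1n\sum_iF(x_i)+\sigma W$, where $W$ has independent $N(0,1)$ coordinates.
2. *Analyst with footpoint $p$.* Draw $Z'\sim N(0,I-A_pA_p^*)$ and return $\operatorname{Exp}_p(\operatorname{Log}_po+A_pY+\sigma Z')$.

**Theorem 3.1.** *Let $(F,A)$ be a universal logarithm.*

*(a) With $\sigma=\operatorname{diam}F(B)/(n\mu)$, Algorithm 1 is $\mu$-GDP and universal at rate $\sigma$.*

*(b) Let $f$ be any $B$-valued summary with sensitivity $\Delta$, and let $\sigma=\operatorname{Lip}(F)\Delta/\mu$. Publishing $Y=F(f(\mathcal D))+\sigma W$ is $\mu$-GDP, and Step 2 has law $\mathrm{EWG}(p,\operatorname{Log}_pf(\mathcal D),\sigma)$ for each $p\in B$.*

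*Proof.* See Appendix A.1.1. □

Part (b) covers the Fréchet mean itself. The next theorem shows that part (a) is essentially optimal among all mechanisms, Gaussian or not.

**Theorem 3.2.** *There is a function $c(\mu)>0$, independent of $\mathcal M$, $r$ and $n$, such that every $\mu$-GDP mechanism that is universal at rate $\sigma$ satisfies*
$$\sigma\ge c(\mu)\,\Lambda(B)\,\sigma_0.$$
*Moreover, $c(\mu)\ge1/3$ for $\mu\le1$, and $c(\mu)\to1$ as $\mu\to0$.*

*Proof.* See Appendix A.1.2. □

**Remark 1.** The proof of Theorem 3.2 uses only that each $w_p(\mathcal D)$ can be estimated without bias and with covariance at most $\sigma^2I$. Privacy in Theorem 3.1 holds however many footpoints are used and however they are selected. The statements about output laws refer to footpoints chosen independently of the release.

## 4 The Price of Choosing the Footpoint Later

### 4.1 Hyperbolic Space

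**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for all $d\ge2$ and $r>0$, a ball of radius $r$ in $\mathbb H^d$ satisfies*
$$c\sqrt{1+r}\le\Lambda(B)\le L(B)\le2\sqrt{2r}+C.$$

*Proof.* See Appendix A.1.3. □

For large $r$, a unit net of $B$ has $e^{\Theta(dr)}$ points, so composition over even these footpoints costs a factor $e^{\Theta(dr)}$. Theorem 4.1 serves every footpoint for a factor of order $\sqrt r$.

### 4.2 SPDM Space

Put
$$s=\sinh(r/2),\qquad r_c=2\log(1+\sqrt2),\qquad\lambda(r)=\log\frac{1+s^2}{2s}.$$
Then $s=1$ exactly at $r=r_c$, and $\lambda(r)>0$ for $r>r_c$. Let $\beta=1$ for $\mathbb F=\mathbb R$ and $\beta=2$ for $\mathbb F=\mathbb C$.

**Theorem 4.2** (Critical Radius). *Let $B$ be a ball of radius $r$ in $\mathcal P_m(\mathbb F)$.*

*(a) If $r<r_c$, then for every $m$,*
$$\Lambda(B)\le L(B)\le(1+r)\left(\frac{1+s^2}{1-s^2}\right)^2.$$

*(b) If $r>r_c$, there is $c_r>0$ such that, as $m\to\infty$,*
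$$c_r\,m^{-3/2}e^{\beta m\lambda(r)/2}\le\Lambda(B)\le L(B)\le e^{m\lambda(r)+o(m)}.$$
*In particular, for complex matrices, $m^{-1}\log\Lambda(B)\to\lambda(r)$.*

*Proof.* See Appendices A.1.4 and A.1.5. □

The threshold has a simple origin. After a Cayley transform, the logarithm is an integral of power series in a product of two matrices, one determined by the data and one by the footpoint. Each matrix has Frobenius norm at most $\sinh(r/2)$, so the series give a dimension-free factorization when $\sinh(r/2)<1$. Part (b) shows that beyond this radius no dimension-free factorization exists.

For a single footpoint, the affine-invariant and log-Euclidean metrics need the same rate $\sigma_0$. A universal release separates them, since the log-Euclidean price is 1 for all $m$ and $r$.

## 5 Conclusions and Future Directions

The footpoint of the wrapped Gaussian mechanism can always be left to the analyst. The price is independent of the dimension on hyperbolic balls of any radius and on matrix balls of radius below $2\log(1+\sqrt2)$. On larger matrix balls it is exponential in the matrix size.

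We have not determined the exact rate for real matrices, or whether the price stays bounded at $r=r_c$. Our lower bounds concern unbiased tangent means. They do not cover biased releases, or the Fréchet mean when $n>1$. Finally, the releases are infinite-dimensional, and we have not studied their efficient implementation.

## References

Anonymous. Exponential-wrapped mechanisms for differential privacy on Hadamard manifolds. Manuscript, n.d.

X. Chang, Y. Jiang, C. Mostajeran, and Q. Hu. Geometric Rényi differential privacy: Ricci curvature characterized by heat diffusion mechanisms. arXiv:2604.20761, 2026a.

X. Chang, Y. Jiang, and Q. Hu. Locally private inference for Riemannian stochastic optimization. arXiv:2609.22642, 2026b.

Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

J. De Cannière and U. Haagerup. Multipliers of the Fourier algebras of some simple Lie groups and their discrete subgroups. *Amer. J. Math.*, 107, 1985.

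J. Dong, A. Roth, and W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 84, 2022.

A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

J. Faraut and K. Harzallah. Distances hilbertiennes invariantes sur un espace homogène. *Ann. Inst. Fourier*, 24, 1974.

A. Feragen, F. Lauze, and S. Hauberg. Geodesic exponential kernels: when curvature and linearity conflict. *CVPR*, 2015.

R. Hall, A. Rinaldo, and L. Wasserman. Differential privacy for functions and functional data. *JMLR*, 14, 2013.

A. Han, B. Mishra, P. Jawanpuria, and J. Gao. Differentially private Riemannian optimization. arXiv:2205.09494, 2022.

V. Lafforgue. Un renforcement de la propriété (T). *Duke Math. J.*, 143, 2008.

V. Lafforgue and M. de la Salle. Noncommutative $L^p$-spaces without the completely bounded approximation property. *Duke Math. J.*, 160, 2011.

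A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.

M. Reimherr, K. Bharath, and C. Soto. Differential privacy over Riemannian manifolds. *NeurIPS*, 2021.

S. Utpala, P. Vepakomma, and N. Miolane. Differentially private Fréchet mean on the manifold of symmetric positive definite (SPD) matrices with log-Euclidean metric. *TMLR*, 2023.

## A Appendix

### A.1 Proofs

For $x,p\in B$ and vectors $u\in T_x\mathcal M$, $v\in T_p\mathcal M$ of norm at most 1, define
$$K(x;p,v)=\langle\operatorname{Log}_px-\operatorname{Log}_po,v\rangle,\qquad K'(x,u;p,v)=\partial_uK=-\partial_u\partial_v\tfrac12d(x,p)^2.$$
The semicolon separates the two indices of each kernel.

**Lemma A.1.** $\gamma_2(K)/(2r)\le\Lambda(B)\le L(B)\le\gamma_2(K')<\infty$.

*Proof.* A universal logarithm gives $K=\langle F(x),A_p^*v\rangle$ with $\|F(x)\|\le\operatorname{diam}F(B)$. This proves the first inequality.

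Next take a reduced factorization $K'=\langle f(x,u),g(p,v)\rangle$ with $\|f\|\le a$ and $\|g\|\le1$. Since $K'$ is linear in $v$ and $f$ has dense span, $g(p,v)=A_p^*v$ for a linear contraction $A_p$. Let $F(x)$ be the integral of $f(\gamma,\dot\gamma)$ along the unit-speed geodesic $\gamma$ from $o$ to $x$. Then $\langle F(x),g(p,v)\rangle=K(x;p,v)$. Since $g$ has dense span, $F(x)-F(y)$ equals the corresponding integral along the geodesic from $y$ to $x$. Hence $\operatorname{Lip}(F)\le a$.

Finally, $K'$ extends smoothly to $T\mathcal M\times T\mathcal M$. In global coordinates, a smooth cutoff of it has an absolutely convergent Fourier series, so $\gamma_2(K')<\infty$. □

We also use the elementary identity
$$\frac{a}{\sinh a}=\int_0^\infty\frac{d\tau}{\cosh a+\cosh\tau}.\tag{2}$$

#### A.1.1 Proof of Theorem 3.1

In both parts, the means of $Y$ on adjacent datasets differ by a vector $h$ with $\|h\|\le\mu\sigma$. By the Cameron–Martin formula, the testing problem is equivalent to $N(0,1)$ against $N(\|h\|/\sigma,1)$. This gives $\mu$-GDP.

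Since $A_p$ has finite rank, the series defining $A_pW$ converges almost surely and has law $N(0,A_pA_p^*)$. Thus $A_pW+Z'$ is standard Gaussian. By Definition 3.2, the tangent center in Step 2 is $w_p(\mathcal D)$ in part (a) and $\operatorname{Log}_pf(\mathcal D)$ in part (b). □

#### A.1.2 Proof of Theorem 3.2

Let $R_x$ be the law of the release on $(x,o,\dots,o)$, with expectation $\mathbb E_x$, and let $f_x=dR_x/dR_o$. Let $G_p$ be the conditional mean of $\operatorname{Log}_p(\text{output at }p)-\operatorname{Log}_po$ given the release. Universality and Jensen's inequality give
$$\mathbb E_xG_p=\frac{\operatorname{Log}_px-\operatorname{Log}_po}{n},\qquad\mathbb E_o\langle G_p,v\rangle^2\le\sigma^2\|v\|^2.$$
Therefore
$$F(x)=n\sigma(f_x-1),\qquad A_ph=\sigma^{-1}\mathbb E_o[hG_p]$$
define a universal logarithm in $L^2(R_o)$.

We bound its diameter in two ways. By (1) and the triangle inequality,
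$$\|f_x-f_y\|\le2\sqrt{e^{\mu^2}-1},$$
which is at most $3\mu$ for $\mu\le1$. Also, for any $j>1$, Hölder's inequality and (1) give
$$\|f_x-f_y\|^2=\mathbb E_y\Big[\Big(\frac{dR_x}{dR_y}-1\Big)^2f_y\Big]\le\big\|e^{\mu Z-\mu^2/2}-1\big\|_{L^{2j/(j-1)}}^2\,e^{(j+1)\mu^2/2},$$
because $\mathbb E_yf_y^j=\mathbb E_of_y^{j+1}\le e^{j(j+1)\mu^2/2}$.

Define $\mu/c(\mu)$ to be the infimum of these bounds on $\|f_x-f_y\|$. Each bound is at least $\mu$, and letting $\mu\to0$ and then $j\to\infty$ shows that $c(\mu)\to1$. We conclude that $2r\Lambda(B)\le n\sigma\mu/c(\mu)$. □

#### A.1.3 Proof of Theorem 4.1

**Upper bound.** Let $\xi,\eta$ be the Klein coordinates of $x,p$, centered at $o$. Put $\ell_x=\log\cosh d(o,x)$, which is 1-Lipschitz and lies in $[0,r]$. Then
$$z:=\cosh d(x,p)=e^{\ell_x+\ell_p}(1-\langle\xi,\eta\rangle).$$
Write $\mathcal N(f)=\gamma_2(\partial_u\partial_vf(z))$. By Lemma A.1, we must bound $\mathcal N(\frac12\operatorname{arccosh}^2z)$.

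*Step 1: the leading term.* Let $h_k=\sum_{j\le k}1/j$, with $h_0=0$, and define
$$\Phi(x)=\bigoplus_{k\ge1}\frac{\xi^{\otimes k}}{\sqrt k},\qquad\Psi(x)=\bigoplus_{k\ge1}\Big(\ell_x-\frac{h_{k-1}}2\Big)\frac{\xi^{\otimes k}}{\sqrt k}.$$
The series $-\log(1-y)=\sum_ky^k/k$ and $\frac12\log^2(1-y)=\sum_kh_{k-1}y^k/k$ give
$$\log z=\ell_x+\ell_p-\langle\Phi(x),\Phi(p)\rangle,$$
$$\tfrac12\log^2z=\tfrac12(\ell_x+\ell_p)^2-\langle\Psi(x),\Phi(p)\rangle-\langle\Phi(x),\Psi(p)\rangle.$$

Put $\kappa=1-|\xi|^2=e^{-2\ell_x}$. If a unit vector $u$ makes angle $\omega$ with the radial direction, then $\partial_u\xi$ has radial component $\kappa\cos\omega$ and transverse component $\sqrt\kappa\sin\omega$. Hence
$$\pi_k:=\frac{\|\partial_u\xi^{\otimes k}\|^2}{k}=\kappa(1-\kappa)^{k-1}(k\kappa\cos^2\omega+\sin^2\omega).$$
These weights sum to 1, so $\|\partial_u\Phi\|=1$. Also $\|\Phi(x)\|^2=2\ell_x\le2r$.

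We have $|2\ell_x-h_{k-1}|\le1+|\log k\kappa|$ and $\pi_k\le e\kappa(1+k\kappa)e^{-k\kappa}$. The function $(1+y)e^{-y}(1+|\log y|)^2$ is bounded by a multiple of the decreasing integrable function $y^{-1/2}e^{-y/2}$. Comparison with its integral gives $\sum_k\pi_k(2\ell_x-h_{k-1})^2\le C$, uniformly in $\kappa$. Thus $\|\partial_u\Psi\|\le\sqrt{2r}+C$, and
$$\mathcal N\big(\tfrac12\log^2(2z)\big)\le2\sqrt{2r}+C.$$

*Step 2: complex powers.* The map $E(x)=e^{-\ell_x}\bigoplus_{k\ge0}\xi^{\otimes k}$ satisfies $\langle E(x),E(p)\rangle=1/z$, so $\|E\|=1$ and $\|\partial_uE\|=\|u\|$. For real $y$, the binomial series gives
$$z^{-1-iy}=e^{-iy\ell_x}e^{-iy\ell_p}\langle D_yE(x),E(p)\rangle,$$
where $D_y$ multiplies the $k$th summand by $\prod_{j\le k}(1+iy/j)$. Since $\prod_{j\ge1}(1+y^2/j^2)=\sinh(\pi y)/(\pi y)\le e^{\pi|y|}$, we obtain
$$\mathcal N(z^{-1-iy})\le(1+|y|)^2e^{\pi|y|/2}.$$

*Step 3: the remainder.* The function $Q(z)=\frac12\operatorname{arccosh}^2z-\frac12\log^2(2z)$ is analytic on $|\arg z|<\pi$. In the sector $|\arg z|\le3\pi/4$, it is $O(|\log z|^2)$ at zero and $O(|z|^{-2}|\log z|)$ at infinity. Hence $e^wQ(e^w)$ decays exponentially in $|\operatorname{Re}w|$, uniformly for $|\operatorname{Im}w|\le3\pi/4$. Shifting the contour in its Fourier transform gives
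$$Q(z)=\int_{\mathbb R}M(y)z^{-1-iy}\,dy,\qquad|M(y)|\le Ce^{-3\pi|y|/4}.$$
By Step 2 and (F1), $\mathcal N(Q)\le C$. Together with Step 1, this proves the upper bound.

**Lower bound.** Since $\Lambda(B)\ge1$, we may assume $r\ge2$. Restrict to a totally geodesic plane through $o$. Let $x$ have polar coordinates $(r,\theta)$, let $p$ have polar coordinates $(b,\theta')$, and let $v$ be the unit angular vector at $p$. With $\omega=\theta-\theta'$, the hyperbolic law of cosines and (2) give
$$K=\frac1{\sinh b}\int_0^\infty\frac{\sin\omega\,d\tau}{\cosh y_\tau-\cos\omega},\qquad\cosh y_\tau=1+\frac{\cosh(r-b)+\cosh\tau}{\sinh r\sinh b}.$$
Now $\sin\omega/(\cosh y-\cos\omega)=2\sum_{k\ge1}e^{-ky}\sin k\omega$. The Fourier coefficients of $K$ in $\omega$ therefore satisfy
$$|\widehat K_b(k)|=\frac1{\sinh b}\int_0^\infty e^{-ky_\tau}\,d\tau\qquad(k\ge1).$$

Let $b$ be an integer in $[1,r/2]$, and let $J_b$ be the set of integers in $[e^b,e^{b+1})$. Then $|J_b|\ge e^b$, and $y_\tau\le5e^{-b}$ for $\tau\le r/2$. Consequently $\sum_{k\in J_b}|\widehat K_b(k)|\ge cr$.

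Take a reduced factorization of $K$ with $\|f\|\le a$ and $\|g\|\le1$, and write its restriction as $\langle f(\theta),g_b(\theta')\rangle$. Then $\widehat K_b(k)=\langle\hat f(k),\hat g_b(k)\rangle$. The Cauchy–Schwarz and Bessel inequalities give
$$\sum_{k\in J_b}\|\hat f(k)\|^2\ge c^2r^2.$$
The sets $J_b$ are disjoint, so $a^2\ge\lfloor r/2\rfloor c^2r^2$. Lemma A.1 completes the proof. □

#### A.1.4 Proof of Theorem 4.2: Upper Bounds

*Step 1: a family of Cayley transforms.* The formula $\log Y=\int_0^\infty[(1+t)^{-1}I-(Y+tI)^{-1}]\,dt$ gives
$$K'(X,U;P,V)=-\int_0^\infty K_t\,\frac{dt}t,\qquad K_t=\partial_U\partial_V\log\det(X+tP).\tag{3}$$
Inversion is an isometry preserving $B$, so we may use $Q=P^{-1}$ as the second variable.

Fix $t$. Put $\Theta_X=\arctan(X/\sqrt t)$ and $\theta(a)=\arctan(e^a/\sqrt t)$. If $X\in B$ has eigenvalues $e^{a_i}$, then $\sum_ia_i^2\le r^2$ and $\Theta_X$ has eigenvalues $\theta(a_i)$. We have $|\theta'|\le1/2$ and
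$$|\tan(\theta(a)-\theta(a'))|=\frac{\sqrt t\,|e^a-e^{a'}|}{t+e^{a+a'}}\le\sinh\frac{|a-a'|}2.\tag{4}$$

Up to positive factors that depend on one variable only, $\det(X+tP)$ equals
$$\det(\cos\Theta_X\cos\Theta_Q+\sin\Theta_X\sin\Theta_Q).$$
The matrix inside is unchanged when the same scalar $\varphi$ is subtracted from $\Theta_X$ and $\Theta_Q$. Suppose that $|\theta(a)-\varphi|\le\arctan q$ for all $|a|\le r$, where $q<1$. Set $T=\tan(\Theta_X-\varphi)$ and $T'=\tan(\Theta_Q-\varphi)$. Both have operator norm at most $q$, and
$$K_t=\partial_U\partial_V\log\det(I+TT').\tag{5}$$

To differentiate $T$, write $Y=X/\sqrt t$ and $G=Y\sin\varphi+I\cos\varphi$. Then $T=(Y\cos\varphi-I\sin\varphi)G^{-1}$, so
$$\partial_UT=G^{-1}Y^{1/2}\big(X^{-1/2}UX^{-1/2}\big)Y^{1/2}G^{-1}.$$
The middle factor has Frobenius norm at most 1. The eigenvalues of $YG^{-2}$ are $\frac12\sin(2\theta(a_i))\sec^2(\theta(a_i)-\varphi)$, and $\sin2\theta(a)=\operatorname{sech}(a-\frac12\log t)$. Hence
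$$\|\partial_UT\|_2\le\frac{1+q^2}2\,w(t),\qquad w(t):=\max_{|a|\le r}\operatorname{sech}\big(a-\tfrac12\log t\big),\tag{6}$$
and direct integration gives $\int_0^\infty w(t)^2\,dt/t=4(1+r)$.

*Step 2: the case $r<r_c$.* Take $\varphi=\theta(0)$. By (4), we may take $q=s<1$. Since $\sinh^2(a/2)/a^2$ increases with $|a|$,
$$\|T\|_2^2\le\sum_i\sinh^2(a_i/2)\le s^2.$$
Expand $\log\det(I+TT')=\sum_{k\ge1}(-1)^{k-1}\operatorname{tr}[(TT')^k]/k$. The $k$th trace pairs $T^{\otimes k}$ with $T'^{\otimes k}$ after a permutation of tensor indices, and $\|\partial_UT^{\otimes k}\|\le ks^{k-1}\|\partial_UT\|_2$. By (5) and (6),
$$\gamma_2(K_t)\le\frac{(1+s^2)^2w(t)^2}4\sum_{k\ge1}ks^{2k-2}=\frac{w(t)^2}4\left(\frac{1+s^2}{1-s^2}\right)^2.$$
Integrating in (3) and applying Lemma A.1 proves part (a).

*Step 3: the shift for $r>r_c$.* Put $\alpha=\arctan s>\pi/4$, and fix $\epsilon>0$ with $\arctan\sinh r<\pi/2-2\epsilon$. By (4), the interval
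$$[\theta(r)-\pi/4+\epsilon,\ \theta(-r)+\pi/4-\epsilon]$$
is nonempty. Let $\varphi$ be its point nearest to $\theta(0)$. Step 1 then applies with $q=\tan(\pi/4-\epsilon)$. Since $|\theta(\pm r)-\theta(0)|\le\alpha$, we have
$$|\varphi-\theta(0)|\le\alpha-\pi/4+\epsilon.\tag{7}$$

*Step 4: exterior and symmetric powers.* As in the supersymmetric method of random matrix theory, we factor a determinant and its reciprocal separately. Let
$$E_+(T)=\bigoplus_{k\ge0}\wedge^kT,\qquad E_-(T)=\bigoplus_{k\ge0}\operatorname{Sym}^kT.$$
For Hermitian matrices of operator norm less than 1, the Hilbert–Schmidt inner products are
$$\langle E_\pm(T),E_\pm(T')\rangle=\det(I\pm TT')^{\pm1}.$$
Differentiate once in each variable in a Hermitian direction $H$, and set $T'=T$. With $S=(I\pm T^2)^{-1}$, this gives
$$\frac{\|\partial_HE_\pm(T)\|^2}{\|E_\pm(T)\|^2}=(\operatorname{tr}STH)^2+\operatorname{tr}(SHSH)\le\frac{(m+1)\|H\|_2^2}{(1-q^2)^2}.\tag{8}$$

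Let $D=\det(I+TT')$, so that $D=\langle E_+(T),E_+(T')\rangle$ and $D^{-1}=\langle E_-(T),E_-(-T')\rangle$. By (5),
$$K_t=D^{-1}\,\partial_U\partial_VD+\partial_U(D^{-1})\,\partial_VD.$$
Factor each product through the tensor product of the two Hilbert spaces. On each side, exactly one of $E_+$ and $E_-$ is differentiated. By (6) and (8),
$$\gamma_2(K_t)\le\frac{2(m+1)w(t)^2}{(1-q^2)^2}\,\sup_{X\in B}\frac{\det(I+T^2)}{\det(I-T^2)}.$$

The ratio of determinants equals $\prod_i\sec(2\theta(a_i)-2\varphi)$. The function $y\mapsto\log\sec2y$ is $2\cot(2\epsilon)$-Lipschitz on $|y|\le\pi/4-\epsilon$, and $\sum_i|\theta(a_i)-\theta(0)|\le r\sqrt m/2$. By (7), the ratio is therefore at most
$$\big(\sin(2\alpha+2\epsilon)\big)^{-m}\,e^{r\sqrt m\cot2\epsilon},$$
uniformly in $t$. Integrating in (3) gives
$$\limsup_{m\to\infty}m^{-1}\log L(B)\le-\log\sin(2\alpha+2\epsilon).$$
Let $\epsilon\to0$. Since $\sin2\alpha=2s/(1+s^2)$, the right side tends to $\lambda(r)$. □

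#### A.1.5 Proof of Theorem 4.2: Lower Bound

Let $r>r_c$. Put $N=\beta(m-2)/2$, and assume that $m$ is large enough that $N>1$.

*Step 1: a kernel on the sphere.* For unit vectors $u,v\in\mathbb F^m$, put $X=\exp(ruu^*)$, $P_b=\exp(-bvv^*)$ and $t=|\langle u,v\rangle|^2$. The matrix $P_b^{-1}X$ is the identity on the orthogonal complement of a plane containing $u$ and $v$. Its trace and determinant on that plane show that its two remaining eigenvalues are $e^{(r+b)/2\pm\rho}$, where
$$\cosh\rho=(1-t)\cosh\frac{r-b}2+t\cosh\frac{r+b}2.$$
Thus $\frac12d(X,P_b)^2=(r+b)^2/4+\rho^2$, while $\frac12d(I,P_b)^2=b^2/2$.

At $b=r$ we have $\cosh\rho=1+2s^2t$ and $\partial_b\cosh\rho=\frac t2\sinh r$. Evaluate $K$ at $X$, the footpoint $P_r$, and the unit tangent vector $\partial_bP_b$. By (2), the result is
$$K(t)=-t\sinh r\,\frac{\rho}{\sinh\rho}=-\coth\frac r2\int_0^\infty\frac{t\,d\tau}{t+\eta_\tau^2},\qquad\eta_\tau=\frac{\cosh(\tau/2)}s.\tag{9}$$

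*Step 2: its trace norm.* Take $u$ uniform on the sphere. Let $R_k$ be the orthogonal polynomial of degree $k$ for the law of $t$, normalized by $R_k(1)=1$. The Funk–Hecke theorem says that the operator with kernel $K(t)$ acts as the scalar $\mathbb E[K(t)R_k(t)]$ on the spherical harmonics of degree $2k$ that are invariant under unit scalars of $\mathbb F$. This space has dimension $D_k=1/\mathbb E[R_k(t)^2]$. By (F3),
$$\gamma_2(K)\ge\sum_{k\ge1}D_k\,|\mathbb E[K(t)R_k(t)]|.$$

The polynomial $(R_k(t)-R_k(-\eta^2))/(t+\eta^2)$ has degree less than $k$, so it is orthogonal to $R_k$. For $k\ge1$ it follows that
$$\mathbb E\frac{tR_k(t)}{t+\eta^2}=-\eta^2\,\mathbb E\frac{R_k(t)}{t+\eta^2}=-\frac{\eta^2}{R_k(-\eta^2)}\,\mathbb E\frac{R_k(t)^2}{t+\eta^2}.$$
All zeros of $R_k$ lie in $(0,1)$, so the sign of this expression does not depend on $\eta$. There is thus no cancellation when we integrate over $\tau$ in (9). Using $t\le1$, we obtain
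$$\gamma_2(K)\ge\int_0^\infty\frac{\eta_\tau^2}{1+\eta_\tau^2}\sum_{k\ge1}\frac{1}{|R_k(-\eta_\tau^2)|}\,d\tau.\tag{10}$$

*Step 3: a small value of $R_k$.* The polynomial $(u_1+iu_2)^k(\bar u_1+i\bar u_2)^k$ is harmonic, is invariant under unit scalars, and equals 1 at $e_1$. Its average over the stabilizer of $e_1$ is therefore $R_k(|u_1|^2)$ on the sphere. Let $\zeta$ be the first coordinate of a uniform unit vector in $\mathbb F^{m-1}$. Then
$$R_k(t)=\mathbb E\big[(\sqrt t+i\sqrt{1-t}\,\zeta)^k(\sqrt t+i\sqrt{1-t}\,\bar\zeta)^k\big].$$
By the symmetry $\zeta\mapsto-\zeta$, this is a polynomial identity in $t$. With $h=\sqrt{1+\eta^2}$, it yields
$$|R_k(-\eta^2)|=\mathbb E|\eta+h\zeta|^{2k}.$$
The variable $|\zeta|^2$ has law $\mathrm{Beta}(\beta/2,N)$, which is stochastically dominated by $\mathrm{Beta}(1,N)$. Hence
$$|R_k(-\eta^2)|\le\int_0^1(\eta+hy)^{2k}\,2Ny(1-y^2)^{N-1}dy\le N\max_{0\le y\le1}(\eta+hy)^{2k}(1-y^2)^{N-1}.$$

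Suppose that $0<\eta<1$, and put $y_0=(1-\eta)/h$. Then $\eta+hy_0=1$ and $1-y_0^2=2\eta/(1+\eta^2)$. The function being maximized is log-concave in $y$. Its critical point is $y_0$ when $k$ takes the positive real value
$$k_0=\frac{(N-1)y_0}{h(1-y_0^2)}.$$
Rounding up to $k=\lceil k_0\rceil$ costs a factor of at most $(\eta+h)^2<6$. For this $k$,
$$|R_k(-\eta^2)|\le6N\left(\frac{2\eta}{1+\eta^2}\right)^{N-1}.\tag{11}$$

*Step 4: conclusion.* For $0\le\tau\le N^{-1/2}$ we have $\eta_\tau=(1+O(1/N))/s$. This is less than 1 for large $m$, because $s>1$. Restrict (10) to these $\tau$, and for each one keep only the term supplied by (11). This gives
$$\gamma_2(K)\ge c_rN^{-3/2}\left(\frac{1+s^2}{2s}\right)^N.$$
Since $N=\beta m/2-\beta$, Lemma A.1 yields the lower bound in part (b), after adjusting $c_r$. □
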